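\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,etoolbox}
\AtEndEnvironment{proof}{\qed}

\newcommand{\Size}[1]{\operatorname{size}(#1)}
\newcommand{\Capa}[1]{\operatorname{cap}(#1)}
\newcommand{\Res}[2]{\operatorname{res}(#1,#2)}
\newcommand{\Dem}{\operatorname{dem}}
\newcommand{\Greedy}{\operatorname{greedy}}
\newcommand{\Val}{\operatorname{val}}
\newcommand{\Wt}{\operatorname{wt}}

\begin{document}

\title{Hospitals/Residents with Inseparable Couples: In Regular Random
Markets, Coalition Stability Survives a Small Constant Fraction of Couples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hu and Plaxton recently showed that an instance of
\emph{Hospitals/Residents with Sizes} need not admit a coalition-stable
assignment, and that finding one is NP-hard, even if every resident is a
single or an inseparable couple. In the worst case, then, coalition
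stability and their stronger notion of unitwise-coalition stability
resemble pair stability. We show that random markets separate these
notions. Consider $m$ hospitals with bounded capacities, comparable
popularities, and arbitrary priorities, a constant fraction of which can
accommodate the largest resident. There are $O(m)$ residents with
independent random preference lists, and either the lists are short or a
constant fraction of the positions is spare. Suppose that all but $q$
residents have the same size, where $1\le q\le\varepsilon m$ for a
sufficiently small constant $\varepsilon>0$. We give a polynomial-time
algorithm that finds a unitwise-coalition-stable assignment with
probability $1-O(q/m^2)$. For $\Theta(m)$ singles and $q$ couples, with
equal capacities, random priorities, and short lists of length at least
three, this bound is tight, whereas a pair-stable assignment fails to exist
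with probability $\Theta(q/m)$. Finally, for short random lists we prove
existence with probability $1-O(1/m)$ for arbitrary sizes and capacities,
provided that the preferences of one side follow a fixed master list to
within $\varepsilon m$ positions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Hospitals/Residents problem of Gale and Shapley~\cite{GS} concerns a
set of residents and a set of hospitals. Certain resident-hospital pairs
are acceptable, every agent ranks its acceptable partners strictly, and
every hospital has a positive integer capacity. In
\emph{Hospitals/Residents with Sizes} (HRS), due to McDermid and
Manlove~\cite{MM}, every resident also has a positive integer size. An
assignment places each resident in at most one acceptable hospital, so that
the total size placed in any hospital is within its capacity. The case in
which every resident is a \emph{single} (size one) or a \emph{couple} (size
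two) is \emph{Hospitals/Residents with Inseparable Couples} (HRIC).

We consider five notions of stability for HRS, all of which fit one
template. A \emph{deviation} from an assignment consists of a hospital $h$,
a nonempty set $R$ of residents acceptable to $h$, and a possibly empty set
$R'$ of residents assigned to $h$. Every member of $R$ must be unassigned
or prefer $h$ to its assigned hospital, and replacing $R'$ by $R$ must
respect the capacity of $h$. Write $\Size{R}$ for the total size of $R$.
Each notion forbids the deviations of a certain kind.
\begin{enumerate}
\item Pair stability~\cite{MM}. The set $R$ has one member, and $h$ prefers
it to every member of $R'$.
\item First-coalition stability~\cite{RM}. We have $\Size{R}\ge\Size{R'}$,
and $h$ prefers the best member of $R$ to every member of $R'$.
\item Unitwise-coalition stability~\cite{HP}. We have
$\Size{R}\ge\Size{R'}$ and, viewing a resident of size $k$ as $k$
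consecutive units on the list of $h$, the $i$th best unit of $R$ precedes
the $i$th best unit of $R'$ for all $i\le\Size{R'}$.
\item Coalition stability~\cite{RM}. We have $\Size{R}\ge\Size{R'}$, and
$h$ prefers every member of $R$ to every member of $R'$.
\item Pair-size stability~\cite{MM,RM}. As in the previous item, with
$|R|=1$.
\end{enumerate}
Each notion in this list implies the next. A pair-size-stable assignment
always exists, as shown by Rodr\'{i}guez and Manlove~\cite{RM} and by
Balasundaram et al.~\cite{BKLN}. Under each of the other four notions, a
stable assignment may fail to exist and is NP-hard to find~\cite{MM,RM,HP}.
The cases of coalition and unitwise-coalition stability were settled by Hu
and Plaxton~\cite{HP}, whose reduction is built on a small HRIC instance
with no coalition-stable assignment.

These worst-case results do not distinguish among the first four notions.
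However, the unstable instance of Hu and Plaxton is more elaborate than the
corresponding instance of McDermid and Manlove: its acceptability graph has
two independent cycles instead of one. This suggests a question. Is the
second cycle necessary, and if so, does it make coalition-stable
assignments substantially more likely to exist in a large market? We show
that the second cycle is necessary, and that in standard random markets
with $m$ hospitals it is worth a factor of $m$.

The study of couples in large random markets began with Kojima, Pathak, and
Roth~\cite{KPR}. They prove that if preference lists are short and there
are $O(m^a)$ couples for some $a<1/2$, then a stable matching exists with
probability tending to one. Ashlagi, Braverman, and Hassidim~\cite{ABH}
allow lists of any length, given an excess of positions, and handle every
$a<1$ (indeed, $a$ may tend slowly to one). They also exhibit random
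markets with a linear number of couples that have no stable matching with
constant probability. In both papers a couple ranks pairs of hospitals, and
the stability notion is the analogue of pair stability. We adopt their
style of random model, but our couples are inseparable.

Our main result (Theorem~\ref{thm:upper}) concerns \emph{regular} markets,
which are defined in Section~\ref{sec:prelim}. In such a market the
hospitals have bounded capacities, comparable popularities, and arbitrary
priorities, and a constant fraction of them can accommodate the largest
resident. There are $O(m)$ residents, and either their lists are short, as
in~\cite{KPR}, or a constant fraction of the positions is spare, as
in~\cite{ABH}. The second alternative allows complete preferences. Suppose
that all but $q$ residents have a common size, where
$1\le q\le\varepsilon m$ for a sufficiently small constant $\varepsilon$.
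We prove that a polynomial-time algorithm finds a
unitwise-coalition-stable assignment with probability $1-O(q/m^2)$. For
HRIC, this covers markets with a small constant fraction of couples, and
also markets with a small constant fraction of singles.

Theorem~\ref{thm:lower} shows that neither the bound nor the stability
notion can be improved. Consider a regular market with $\Theta(m)$ singles,
$1\le q\le\varepsilon m$ couples, equal capacities, uniformly random
priorities, and short lists of length at least three. The probability that
no stable assignment exists is as follows.
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
pair & first-coalition & unitwise-coalition & coalition & pair-size\\
\midrule
$\Theta(q/m)$ & $\Theta(q/m)$ & $\Theta(q/m^2)$ & $\Theta(q/m^2)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Thus the barrier at a linear number of couples persists for inseparable
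couples under the first two notions, and unitwise-coalition stability is
the strongest of the five notions that gets past it.

The proof of the main result has three ingredients. The first is
deterministic: if no component of the acceptability graph has more than one
cycle, then a unitwise-coalition-stable assignment exists, whatever the
sizes and capacities. This does not apply directly to a random market,
whose acceptability graph may even be complete. The second ingredient is
therefore a pessimistic form of deferred acceptance, in which an overloaded
hospital that has seen a resident of unusual size rejects \emph{all} of its
applicants. We discard the assignment that this procedure produces and keep
only its record of applications. The record defines a sparse subinstance
whose stable assignments are stable in the whole market. The third
ingredient is a branching argument showing that this subinstance is
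unlikely to have two cycles in one component.

Several tools are borrowed. Running deferred acceptance on the singles
before introducing the couples is common to~\cite{KPR,ABH} and goes back to
Roth and Peranson~\cite{RP}. Our collision graph plays a role similar to
that of the graph of intersecting influence trees in~\cite{ABH}; that graph
is required to have no directed cycle, whereas ours may have a cycle in
every component. We expose preference lists by the method of deferred
decisions~\cite{Knuth}, and our count of subgraphs with two cycles adapts
the classical argument for subcritical random graphs~\cite{JLR}. The use of
a monotone map to obtain a stable outcome is also standard; see
Fleiner~\cite{Fleiner}.

In Section~\ref{sec:aligned}, we remove all restrictions on sizes and
capacities in exchange for a restriction on preferences. It is known that
a pair-stable assignment exists if the preferences of either side follow a
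master list~\cite{RM,BKLN}. We prove that when $O(m)$ residents have short
random lists, with probability $1-O(1/m)$ a unitwise-coalition-stable
assignment exists for all preferences in which one side follows a fixed
master list to within $\varepsilon m$ positions
(Theorem~\ref{thm:aligned}). Here any fraction of the residents may be
couples. The closest earlier result known to us is that of Sun, Yokoyama,
and Yokoo~\cite{SYY}, who prove asymptotic existence in a different model,
with siblings and similar priorities.

\section{Preliminaries}
\label{sec:prelim}

Let $I$ be an HRS instance, let $\mu$ be an assignment of $I$, and let $h$
be a hospital. We write $\Capa{h}$ for the capacity of $h$ and
$\Res{\mu}{h}$ for the set of residents assigned to $h$. The \emph{demand
set} $\Dem_I(\mu,h)$ consists of the residents acceptable to $h$ that are
not assigned to a hospital they prefer to $h$. It contains $\Res{\mu}{h}$.

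A set $T$ of residents acceptable to $h$ is \emph{feasible} if
$\Size{T}\le\Capa{h}$. We write $T'\succeq_h T$ if
$\Size{T'\cap P}\ge\Size{T\cap P}$ for every prefix $P$ of the list of $h$.
This relation is a partial order. A feasible set $T\subseteq X$ is
\emph{undominated in $X$} if no other feasible set $T'\subseteq X$
satisfies $T'\succeq_h T$. For $T'\ne T$, the relation $T'\succeq_h T$ says
exactly that $R=T'\setminus T$ and $R'=T\setminus T'$ compare as in the
definition of unitwise-coalition stability. Hence $\mu$ is
unitwise-coalition-stable if and only if $\Res{\mu}{h}$ is undominated in
$\Dem_I(\mu,h)$ for every $h$.

For a set $X$ of residents acceptable to $h$, we form $\Greedy_h(X)$ by
scanning $X$ from best to worst and taking each resident that still fits.
Deleting from $X$ a resident that is not taken leaves the result unchanged.
If $\Res{\mu}{h}=\Greedy_h(\Dem_I(\mu,h))$ for every $h$, then $\mu$ is
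pair-stable.

\begin{lemma}
\label{lem:greedy}
Let $X$ be a set of residents acceptable to $h$, let $G$ denote
$\Greedy_h(X)$, and let $T$ be a feasible set, not necessarily contained in
$X$, such that $T\succeq_h G$. Then $T\cap X\subseteq G$. In particular,
$G$ is undominated in $X$.
\end{lemma}
\begin{proof}
Let $r$ belong to $X\setminus G$ and let $P$ be the set of residents that
$h$ prefers to $r$. Then
$\Size{T\cap P}\ge\Size{G\cap P}>\Capa{h}-\Size{r}$, so $r\notin T$. If
$T\subseteq X$, it follows that $T\subseteq G$, and then
$\Size{T}\ge\Size{G}$ gives $T=G$.
\end{proof}

The \emph{acceptability graph} of $I$ has a vertex for each agent and an
edge for each acceptable pair. The \emph{cycle rank} of a connected
multigraph with $v$ vertices and $e$ edges is $e-v+1$. A multigraph is a
\emph{pseudoforest} if each of its components has cycle rank at most one.
Every subgraph of a pseudoforest is a pseudoforest.

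A \emph{market} consists of $m$ hospitals, each with a capacity and a
priority order over all residents; a set of residents, each with a size and
a list length in $\{1,\ldots,m\}$; and a probability distribution $p$ on
the hospitals. It generates a random HRS instance as follows. Each resident
draws hospitals independently from $p$ until the number of distinct
hospitals drawn equals its list length, and ranks them in order of first
appearance. Each hospital ranks the residents that drew it by its priority
order.

Given a positive integer $s$, we call a resident \emph{ordinary} if its
size is $s$ and \emph{special} otherwise, and we let $n$ (resp., $q$)
denote the number of ordinary (resp., special) residents. For an integer
$C\ge2$, a market is \emph{$C$-regular} with ordinary size $s$ if it meets
the following conditions.
\begin{enumerate}
\item Popularity. Every hospital $h$ satisfies $1/(Cm)\le p(h)\le C/m$.
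\item Capacity. Every capacity is at most $C$. At least $m/C$ hospitals are
\emph{large}, meaning that their capacity is at least the size of every
resident.
\item Slack. Either (a) $n\le Cm$ and every ordinary resident has list
length at most $C$, or (b) $n\le\sum_h\lfloor\Capa{h}/s\rfloor-m/C$.
\end{enumerate}
The constants hidden in our asymptotic notation depend only on $C$, and we
assume that $m$ is sufficiently large in terms of $C$. Observe that if a
list has length at most $C$ and $p(h)\le C/m$ for all $h$, then each entry
of the list equals a given hospital with probability at most
\begin{equation}
\label{eq:entry}
\frac{C/m}{1-C^2/m}\le\frac{2C}{m},
\end{equation}
conditional on the earlier entries.

We use the Azuma--Hoeffding inequality in the following form. If
$M_0,\ldots,M_N$ is a supermartingale whose increments are at most $b$ in
absolute value, then $\Pr[M_N-M_0\ge t]\le\exp(-t^2/(2Nb^2))$ for all
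$t>0$.

\section{Building Blocks}
\label{sec:blocks}

This section contains the deterministic part of the argument. We first
treat instances with at most one cycle per component. We then show how to
reduce an arbitrary instance to a subinstance. Lastly, we prepare the two
known unstable instances for use in our lower bounds.

\subsection{One Cycle per Component}

\begin{lemma}
\label{lem:pseudoforest}
Let $I$ be an HRS instance whose acceptability graph is a pseudoforest
(resp., forest). Then $I$ admits a unitwise-coalition-stable (resp.,
pair-stable) assignment. If the capacities are bounded by a constant, such
an assignment can be found in polynomial time.
\end{lemma}
\begin{proof}
We use induction on the number of hospitals; there is nothing to prove if
there are none. Call a resident \emph{shared} if it has at least two
acceptable hospitals, and let $P_h$ denote the set of residents whose only
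acceptable hospital is $h$. In Cases~1 and~2 below, we delete a hospital
$h$, apply the induction hypothesis, and extend the resulting assignment.
The extension gives $h$ the greedy subset of its demand set, and every
other hospital has the same demand set as in the smaller instance. Hence it
preserves both kinds of stability.

Case~1: Some hospital $h$ is the first choice of every resident on its
list $X$. The demand set of $h$ is $X$ under every assignment. We assign
$\Greedy_h(X)$ to $h$ and delete $h$ along with these residents.

Case~2: Some hospital $h$ has exactly one shared resident $r$. Let $G$
denote $\Greedy_h(P_h\cup\{r\})$. If $r\notin G$, then $G=\Greedy_h(P_h)$,
so we may delete $h$ and assign $G$ to it whatever happens to $r$. If
$r\in G$, we delete $h$ and also make unacceptable to $r$ every hospital
that $r$ ranks below $h$. If $r$ is assigned in the smaller instance, we
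assign $\Greedy_h(P_h)$ to $h$; otherwise we assign $G$ to $h$.

Case~3: Neither of the preceding cases applies. Then the subgraph induced
by the hospitals and the shared residents has minimum degree at least two.
This is impossible in a forest, and in a pseudoforest it means that the
subgraph is a disjoint union of cycles. In particular, there are as many
shared residents as hospitals. Since Case~1 does not apply, each hospital
$h$ is the second choice of at least one shared resident, and hence of
exactly one, say $b_h$. The other shared resident of $h$, say $a_h$, ranks
$h$ first.

Let $G_h$ denote $\Greedy_h(P_h\cup\{a_h\})$. Among the feasible subsets
$T$ of $P_h\cup\{a_h,b_h\}$ with $T\succeq_h G_h$, let $T_h$ be maximal
under $\succeq_h$. By transitivity, $T_h$ is undominated in
$P_h\cup\{a_h,b_h\}$. For a set $U$ of shared residents, let $F_h(U)$ be
$T_h$ if $b_h\in U$ and $G_h$ otherwise, and define
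\[
f(U)=\{a_h\mid a_h\notin F_h(U)\}.
\]
By Lemma~\ref{lem:greedy}, $a_h\notin G_h$ implies $a_h\notin T_h$. Thus
$f$ is monotone under inclusion, and iterating it from the empty set yields
a set $U$ with $f(U)=U$.

Assign $F_h(U)$ to each hospital $h$. A shared resident gets its first
choice if and only if it lies outside $U$, and gets its second choice only
if it lies in $U$. Hence we have an assignment. The demand set of $h$ is
$P_h\cup\{a_h,b_h\}$ if $b_h\in U$ and is $P_h\cup\{a_h\}$ otherwise. In
both cases $F_h(U)$ is undominated in it.

With bounded capacities, each hospital has polynomially many feasible sets,
so every step above takes polynomial time.
\end{proof}

\subsection{Reduced Instance}
\label{sec:reduced}

Fix an HRS instance $I$, an ordinary size $s$, and an indexing of the
residents. In the following procedure, residents apply to hospitals in
order of preference. If $X$ is the set of all residents that have applied
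to $h$ so far, then $h$ \emph{holds} the following subset of $X$ and
\emph{rejects} the rest.
\begin{itemize}
\item If every member of $X$ is ordinary, then $h$ holds the best
$\min(|X|,\lfloor\Capa{h}/s\rfloor)$ members of $X$.
\item If $X$ has a special member, then $h$ holds all of $X$ if $X$ is
feasible, and holds nobody otherwise.
\end{itemize}
A hospital rejects someone only when $X$ is infeasible, so these rules
never reverse a rejection. A resident is \emph{free} if no hospital holds
it and it has not exhausted its list. In the \emph{first stage}, as long as
some ordinary resident is free, the one of least index applies to its next
hospital. The \emph{second stage} continues in the same way with all
residents, until nobody is free.

Let $S_h$ denote the set held by $h$ at the end of the first stage. The
\emph{reduced instance} $J$ is obtained from $I$ by keeping an acceptable
pair $(r,h)$ if and only if $r\in S_h$ or $r$ applies to $h$ in the second
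stage.

\begin{lemma}
\label{lem:lift}
Let $\mu$ be a unitwise-coalition-stable (resp., pair-stable) assignment of
$J$. Then $\mu$ is unitwise-coalition-stable (resp., pair-stable) for $I$.
\end{lemma}
\begin{proof}
We first show that $\mu$ assigns every resident $r$ that is held at the end
of the procedure. Suppose that $r$ is held by $h$ but is unassigned, and
let $X$ be the final set of applicants to $h$. The pair $(r,h)$ is
acceptable in $J$, and $\Res{\mu}{h}\subseteq X\setminus\{r\}$. If $X$ is
feasible, then $r$ can be added to $\Res{\mu}{h}$. Otherwise, all members
of $X$ are ordinary and $r$ is among the best $\lfloor\Capa{h}/s\rfloor$ of
them, so $r$ can be added or can replace a worse resident of the same size.
Either way, $\mu$ is not even pair-size-stable for $J$, a contradiction.

Consequently, every unassigned resident has applied to its entire list.
Every assigned resident has applied to all hospitals that it prefers to its
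assigned hospital. Fix a hospital $h$, let $T$ denote $\Res{\mu}{h}$, and
let $Q$ denote the set of residents rejected by $h$ in the first stage. We
have shown that
\[
\Dem_I(\mu,h)\subseteq\Dem_J(\mu,h)\cup Q.
\]
We may assume that $Q$ is nonempty. Then $|S_h|=\lfloor\Capa{h}/s\rfloor$,
and $h$ prefers every member of $S_h$ to every member of $Q$. Moreover,
$S_h\subseteq\Dem_J(\mu,h)$, because each member of $S_h$ ranks $h$ first
in $J$.

For unitwise-coalition stability, suppose that a feasible set
$T'\subseteq\Dem_I(\mu,h)$ satisfies $T'\succeq_h T$ and $T'\ne T$. Since
$T'$ has at most $|S_h|$ ordinary members, we can replace the members of
$T'\cap Q$ by distinct members of $S_h\setminus T'$. This gives a feasible
set $T''\subseteq\Dem_J(\mu,h)$ with $T''\succeq_h T'\succeq_h T$. By
antisymmetry $T''\ne T$, which contradicts the stability of $\mu$ for $J$.

For pair stability, suppose that some $r\in Q$ fits together with the
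members of $T$ that $h$ prefers to $r$. Since $S_h\cup\{r\}$ is infeasible,
there is a resident $r'\in S_h\setminus T$. It has the same size as $r$ and
is preferred to $r$, so it fits together with the members of $T$ that $h$
prefers to $r'$. This contradicts the pair stability of $\mu$ for $J$.
\end{proof}

\subsection{Unstable Gadgets}

Table~\ref{tab:gadgets} lists the instance $U_1$ of McDermid and
Manlove~\cite{MM} and the instance $U_2$ of Hu and Plaxton~\cite{HP}.
Instance $U_1$ has no first-coalition-stable assignment~\cite{RM}. Indeed,
if $z$ is assigned, then stability forces $y$ to $g'$, and $\{x,y\}$ can
replace $z$. If $z$ is unassigned, then stability forces $y$ to $g$ and $x$
to $g'$, and $z$ can replace $y$. Instance $U_2$ has no coalition-stable
assignment~\cite[Section~3.1]{HP}. The acceptability graph of $U_\kappa$ is
connected and has cycle rank $\kappa$. Thus Lemma~\ref{lem:pseudoforest}
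extends neither to first-coalition stability on pseudoforests nor to cycle
rank two.

\begin{table}
\centering
\begin{tabular}{c@{\quad}ccl@{\qquad}ccl}
\toprule
 & resident & size & list & hospital & capacity & list\\
\midrule
$U_1$ & $x$ & 1 & $g'\ \ g$ & $g$ & 2 & $x\ \ z\ \ y$\\
 & $y$ & 1 & $g\ \ g'$ & $g'$ & 1 & $y\ \ x$\\
 & $z$ & 2 & $g$ & & &\\
\midrule
$U_2$ & $s_1$ & 1 & $\sigma_1\ \ \sigma_2$ & $\sigma_1$ & 1 & $s_2\ \ s_1$\\
 & $s_2$ & 1 & $\sigma_3\ \ \sigma_2\ \ \sigma_1$ & $\sigma_2$ & 2
 & $s_1\ \ s_2\ \ s_3\ \ s_4$\\
 & $s_3$ & 2 & $\sigma_2$ & $\sigma_3$ & 1 & $s_4\ \ s_2$\\
 & $s_4$ & 1 & $\sigma_2\ \ \sigma_3$ & & &\\
\bottomrule\\
\end{tabular}
\caption{The two unstable gadgets. Lists run from best to worst.}
\label{tab:gadgets}
\end{table}

For $c\ge2$, we form the \emph{padded gadget} $U_\kappa^c$ as follows. For
each hospital $h$ of $U_\kappa$, we put $c-\Capa{h}$ new singles,
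acceptable only to $h$, at the top of the list of $h$, and then raise the
capacity of $h$ to $c$. Padding does not change the cycle rank.

\begin{lemma}
\label{lem:padded}
Instance $U_1^c$ (resp., $U_2^c$) has no first-coalition-stable (resp.,
coalition-stable) assignment.
\end{lemma}
\begin{proof}
Suppose that $\mu$ is such an assignment, and that a new single of some
hospital $h$ is unassigned. Since $\mu$ is pair-size-stable, $h$ is full
and is assigned none of its original singles. The couple is acceptable to
$h$ only if the original capacity of $h$ is two. Hence the total size
assigned to $h$ is at most $c-1$, a contradiction. Thus all new singles are
assigned, and removing them from $\mu$ gives a stable assignment of the
unpadded gadget, which is impossible.
\end{proof}

\section{Random Markets}
\label{sec:random}

In this section, $I$ is the random instance generated by a $C$-regular
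market and $J$ is its reduced instance. Our main task is to show that the
acceptability graph of $J$ is very likely to be a pseudoforest.

We generate the lists while running the procedure of
Section~\ref{sec:reduced}. Whenever a resident is due to apply, it makes a
\emph{draw}, that is, it takes the next term of an infinite sequence of
independent samples from $p$. It applies to the hospital drawn unless it
has done so before, in which case nothing changes and it draws again.
Completing the lists afterwards gives $I$ the correct distribution.

\subsection{First Stage}

Let $Z$ denote the set of large hospitals that are not drawn in the first
stage, and let $\gamma$ denote $\exp(-4C^6)/(2C^2)$.

\begin{lemma}
\label{lem:first}
With probability $1-e^{-\Omega(m)}$, we have $p(Z)\ge\gamma$.
\end{lemma}
\begin{proof}
Under slack condition~(a), call a first-stage draw \emph{useful} if it
leads to an application. There are at most $C^2m$ useful draws, and each
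draw is useful with conditional probability at least $1-C^2/m\ge C^{-3}$.

Under slack condition~(b), call a first-stage draw \emph{useful} if the
hospital $h$ drawn holds fewer than $\lfloor\Capa{h}/s\rfloor$ residents.
Such a hospital has rejected nobody, so the draw increases the number of
held residents. Thus there are at most $n\le Cm$ useful draws. At all times
there are at least $m/C^2$ such hospitals, so each draw is useful with
conditional probability at least $C^{-3}$.

In both cases, $C^{-3}$ times the number of draws minus the number of
useful draws is a supermartingale, and it is at least $C^2m$ after $2C^5m$
draws. By the Azuma--Hoeffding inequality, the first stage ends within
$2C^5m$ draws with probability $1-e^{-\Omega(m)}$.

A given hospital is absent from the first $2C^5m$ samples with probability
at least $(1-C/m)^{2C^5m}\ge\exp(-4C^6)$. So the number of absent large
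hospitals has mean at least $\exp(-4C^6)m/C$. Changing one sample changes
this number by at most one. Applying the same inequality to the associated
Doob martingale, we find that the number is at least half of its mean with
probability $1-e^{-\Omega(m)}$. The lemma follows because $p(h)\ge1/(Cm)$
for all $h$.
\end{proof}

\subsection{Second Stage}
\label{sec:second}

In Section~\ref{sec:second}, we condition on a first stage for which
$p(Z)\ge\gamma$, and ``draw'' means ``second-stage draw''. Define
\[
K=\frac{2C}{\gamma},\qquad
\beta=\frac{\gamma}{4(C+1)K},\qquad
N=\left\lfloor\frac{\beta m}{C}\right\rfloor .
\]
For the purposes of the analysis, we stop the second stage after $N$ draws
if it has not already ended. A draw is a \emph{collision} if its hospital
has been drawn earlier in the second stage. Whatever the history, a draw is
a collision with probability at most $NC/m\le\beta$.

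To record which draws cause which, we fix an infinite rooted forest whose
nodes are called \emph{tokens}. There is one root for each special
resident. Each token is \emph{light} or \emph{heavy}, the roots are heavy,
and each token $u$ other than a root has a weight $\Wt(u)$. The children of
a token $v$ are as follows.
\begin{itemize}
\item One \emph{main} child, of the same type as $v$ and of weight
$1-\gamma$.
\item $C+1$ \emph{collision} children, heavy and of weight $\beta$.
\item If $v$ is heavy, $C$ \emph{side} children, light and of weight $1$.
\end{itemize}
Let $\Val(v)$ be $1$ if $v$ is light and $K$ if $v$ is heavy. For every
token $v$, we have
\begin{equation}
\label{eq:contract}
\sum_{u\text{ child of }v}\Wt(u)\Val(u)\le(1-\gamma/4)\Val(v).
\end{equation}
Indeed, the sum equals $1-3\gamma/4$ if $v$ is light, and equals
$(1-\gamma/2)K+\gamma/4$ if $v$ is heavy.

Every free resident carries a token, and light tokens are carried only by
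ordinary residents. Initially the free residents are the special ones, and
each carries its own root. When a resident $r$ with token $v$ draws a
hospital $h$, token $v$ is \emph{used} and is never carried again. The
residents \emph{released} by the draw are those, among $r$ and the
residents previously held by $h$, that are free after the draw. They
receive distinct children of $v$ as follows.

Case~1: The draw is a collision. At most $C+1$ residents are released, and
they receive collision children.

Case~2: The draw is not a collision and $h\in Z$. Then $r$ is the first
applicant to the large hospital $h$, so nobody is released.

Case~3: The draw is not a collision and $h\notin Z$. All previous
applicants to $h$ are ordinary. If $v$ is light, then $r$ is also ordinary,
so at most one resident is released; it is ordinary and receives the main
child. If $v$ is heavy, then $r$ receives the main child if it is released,
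and the at most $C$ other released residents receive side children.

Case~1 has probability at most $\beta$ and Case~3 has probability at most
$1-\gamma$. Hence, whatever the history, \emph{a draw using $v$ hands out a
given child $u$ of $v$ with probability at most $\Wt(u)$}.

\begin{lemma}
\label{lem:ends}
If $q\le\gamma N/(8K)$, then the second stage ends within $N$ draws with
probability $1-e^{-\Omega(m)}$.
\end{lemma}
\begin{proof}
Consider the total value of the tokens currently carried, plus $\gamma/4$
times the number of draws made. By~\eqref{eq:contract}, this quantity is a
supermartingale, and its increments are bounded by a constant. It starts at
$Kq\le\gamma N/8$, and it is at least $\gamma N/4$ if $N$ draws are made.
The Azuma--Hoeffding inequality completes the proof.
\end{proof}

The \emph{collision graph} $\Gamma$ is a multigraph on the special
residents, possibly with loops. For a token $v$, let $\rho(v)$ denote the
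special resident at the root of its tree. For each collision, $\Gamma$ has
an edge joining $\rho(v)$ to $\rho(u)$, where $v$ is the token used in the
collision and $u$ is the token used in the first draw of the same hospital.

\begin{lemma}
\label{lem:rank}
Suppose that the second stage ends within $N$ draws and that $\Gamma$ is a
pseudoforest (resp., forest). Then the acceptability graph of $J$ is a
pseudoforest (resp., forest).
\end{lemma}
\begin{proof}
Build a multigraph $G^*$ on the agents by starting with the edges $(r,h)$
for $r\in S_h$ and adding, for each draw, an edge between the drawing
resident and the hospital drawn. The acceptability graph of $J$ is a
subgraph of $G^*$. As $G^*$ and $\Gamma$ grow, the following invariants
hold.
\begin{enumerate}
\item Each hospital $h$ not yet drawn forms, together with $S_h$, a
component of $G^*$ that is a star. Every other component without a special
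resident is an isolated vertex.
\item The carrier of a token $v$, and the hospital drawn using $v$, lie in
the component of $G^*$ containing $\rho(v)$.
\item For each component of $G^*$ containing special residents, those
residents form a component of $\Gamma$ with the same cycle rank.
\end{enumerate}
The invariants are true initially. A draw that is not a collision attaches
a star to the component of the drawing resident by a single edge, and does
not change $\Gamma$. A collision with tokens $v$ and $u$ as above adds, in
both graphs, one edge between the components of $\rho(v)$ and $\rho(u)$. In
either case, each released resident is adjacent to the hospital drawn. So
the invariants are preserved, and the lemma follows from the first and
third.
\end{proof}

It remains to bound the probability that $\Gamma$ contains cycles. Let
$\mathbf{t}$ be a nonempty tuple of at most four tokens from one tree, and
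let $S(\mathbf{t})$ be the union of their paths to the root. A token of
$S(\mathbf{t})$ is a \emph{key} token if it occurs in $\mathbf{t}$ or has
at least two children in $S(\mathbf{t})$. Every other token of
$S(\mathbf{t})$ has exactly one child in $S(\mathbf{t})$, and we define the
\emph{cost} of $\mathbf{t}$ as the product of the weights of these
children.

\begin{lemma}
\label{lem:cost}
There is a constant $B$, depending only on $C$, such that the costs of all
nonempty tuples of at most four tokens from a given tree sum to at most
$B$.
\end{lemma}
\begin{proof}
Define the weight of a downward path as the product of the weights of its
tokens other than the first. Since all values lie between $1$ and $K$,
inequality~\eqref{eq:contract} implies that the paths with $\ell$ edges
starting at a given token have total weight at most $K(1-\gamma/4)^\ell$.
Summing over $\ell\ge0$ gives at most $4K/\gamma$.

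A tuple $\mathbf{t}$ has at most seven key tokens. Cutting $S(\mathbf{t})$
just below each of them leaves at most seven downward paths, each ending at
a key token, and the cost of $\mathbf{t}$ is the product of their weights.
Choose these paths from the top down. The first starts at the root, and
each later one starts at one of the at most $2C+2$ children of the end of
an earlier one. Thus the number of paths, their starting points, and the
positions of the entries of $\mathbf{t}$ among their ends account for a
bounded number of choices. Summing over each path contributes a factor of
at most $4K/\gamma$.
\end{proof}

\begin{lemma}
\label{lem:witness}
Let $\kappa$ belong to $\{1,2\}$ and assume that $q\le m/(4BC)$. The
probability that $\Gamma$ has a component of cycle rank at least $\kappa$
is $O(q/m^\kappa)$.
\end{lemma}
\begin{proof}
Such a component contains a path $\rho_1,\ldots,\rho_j$, where $j\ge1$, and
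$\kappa$ further edges. The first joins $\rho_1$ to a vertex of the path,
and the second, if $\kappa=2$, joins $\rho_j$ to a vertex of the path. For
$\kappa=1$, take a cycle. For $\kappa=2$, the component contains two cycles
that share exactly one vertex, two disjoint cycles joined by a path, or
three internally disjoint paths between two vertices. In each case,
deleting two suitable edges at the vertices of degree more than two leaves
the required path.

A \emph{witness} consists of the following data: distinct special residents
$\rho_1,\ldots,\rho_j$; the endpoints of the $\kappa$ further edges; an
orientation of each of the $j-1+\kappa$ edges; and, for each edge, a token
$u$ in the tree of its tail and a token $v$ in the tree of its head. We
require the head tokens $v$ of different edges to be distinct. The witness
\emph{occurs} if, for each edge, $u$ is used and $v$ is later used to draw
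the same hospital. If $\Gamma$ has a component of cycle rank at least
$\kappa$, then some witness occurs.

Fix a witness. It names a tuple $\mathbf{t}_i$ of between one and four
tokens in the tree of $\rho_i$. We attach a requirement and a number to
some of the tokens in the sets $S(\mathbf{t}_i)$. For the head token $v$ of
an edge, the requirement is that $v$ draws the hospital previously drawn
using the tail token $u$, and the number is $C/m$. For a token that is not
a key token, the requirement is that it hands out its child in
$S(\mathbf{t}_i)$, and the number is the weight of that child. No token has
two requirements, and if the witness occurs then all requirements are met.

The token used in a draw is determined by the preceding history, and its
requirement, if any, is met with conditional probability at most its
number. Consider the product, over the tokens with requirements that have
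been used so far, of the indicator of the requirement divided by the
number. This product is a nonnegative supermartingale with initial value
one. Hence the witness occurs with probability at most the product of all
the numbers, namely
\[
(C/m)^{j-1+\kappa}\prod_{i=1}^{j}\operatorname{cost}(\mathbf{t}_i).
\]
We sum over all witnesses using Lemma~\ref{lem:cost}. The result is at most
\[
\sum_{j\ge1}q^j\,j^2\,B^j\left(\frac{2C}{m}\right)^{j-1+\kappa}
=\left(\frac{2C}{m}\right)^{\kappa-1}
\sum_{j\ge1}j^2\left(\frac{2BCq}{m}\right)^{j},
\]
which is $O(q/m^\kappa)$ because $2BCq/m\le1/2$.
\end{proof}

\subsection{Upper Bounds}

\begin{theorem}
\label{thm:upper}
For every $C\ge2$ there is an $\varepsilon\in(0,1)$ such that the following
holds for every $C$-regular market with $m$ hospitals and $q$ special
residents, where $1\le q\le\varepsilon m$. With probability $1-O(q/m^2)$,
the random instance admits a unitwise-coalition-stable assignment, and a
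polynomial-time algorithm that is given the instance and the ordinary size
finds one. With probability $1-O(q/m)$, the instance admits a pair-stable
assignment.
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the smaller of $\gamma\beta/(16CK)$ and $1/(4BC)$, so
that Lemmas~\ref{lem:ends} and~\ref{lem:witness} apply. By
Lemmas~\ref{lem:first}, \ref{lem:ends}, \ref{lem:rank},
and~\ref{lem:witness}, the acceptability graph of $J$ fails to be a
pseudoforest (resp., forest) with probability at most
$e^{-\Omega(m)}+O(q/m^2)$ (resp., $e^{-\Omega(m)}+O(q/m)$). Since $q\ge1$,
the exponential term can be absorbed. The algorithm computes $J$ and
applies Lemma~\ref{lem:pseudoforest} to it. By Lemma~\ref{lem:lift}, the
resulting assignment has the required stability for $I$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}
\label{thm:lower}
Let $C\ge3$ and let $\varepsilon$ be as in Theorem~\ref{thm:upper}.
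Consider a $C$-regular market whose ordinary residents are $n\ge m/C$
singles and whose special residents are $q$ couples, where
$1\le q\le\varepsilon m$. Assume that all hospitals have the same capacity,
that all list lengths lie between $3$ and $C$, and that the priority orders
are chosen independently and uniformly at random. The probability that
there is no stable assignment is $\Theta(q/m)$ for pair stability and
first-coalition stability, and is $\Theta(q/m^2)$ for unitwise-coalition
stability and coalition stability.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} by conditioning on the
priorities. For the lower bounds, it suffices to treat first-coalition
stability ($\kappa=1$) and coalition stability ($\kappa=2$).

Let $c\ge2$ be the common capacity, and suppose that $U_\kappa^c$ has $v$
agents and $e$ acceptable pairs, so that $e-v+1=\kappa$. An
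\emph{embedding} maps the hospitals, singles, and couple of $U_\kappa^c$
injectively to hospitals, singles, and a couple of the market. There are
$\Theta(qm^{v-1})$ embeddings. An embedding is \emph{realized} if (i) the
list of each image resident begins with the image of its gadget list, and
(ii) the list of each image hospital is exactly the image of its gadget
list.

Suppose that some embedding is realized. Any assignment of $I$ restricts to
an assignment of the gadget. By (i) and (ii), a forbidden deviation from
the restriction is also a forbidden deviation in $I$. Hence, by
Lemma~\ref{lem:padded}, $I$ has no stable assignment.

Let $X$ be the number of realized embeddings. For a fixed embedding,
condition~(i) prescribes $e$ list entries, so it has probability
$\Theta(m^{-e})$ by the popularity condition and~\eqref{eq:entry}. Given
(i), expose the remaining $O(m)$ entries of the residents' lists one at a
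time. Each avoids the image hospitals with conditional probability at least
$1-6C/m$, so all of them do with probability $\Omega(1)$. Independently,
the priorities of the image hospitals agree with the gadget with
probability $\Omega(1)$. Therefore
\[
\mathrm{E}[X]=\Theta(qm^{v-1-e})=\Theta(q/m^\kappa).
\]

Two embeddings with disjoint images both satisfy (i) with probability
$O(m^{-2e})$, so such pairs contribute $O(\mathrm{E}[X]^2)$ to
$\mathrm{E}[X^2]$. The gadget is connected, and every agent in the image of
a realized embedding has a list of length at most $C+2$. Hence each agent
lies in the image of $O(1)$ realized embeddings, and overlapping pairs
contribute $O(\mathrm{E}[X])$. Since $\mathrm{E}[X]=O(1)$, we conclude that
\[
\Pr[X>0]\ge\frac{\mathrm{E}[X]^2}{\mathrm{E}[X^2]}=\Omega(q/m^\kappa).
\]
\end{proof}

\section{Nearly Aligned Preferences}
\label{sec:aligned}

Theorem~\ref{thm:upper} requires most residents to have the same size. In
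this section, sizes and capacities are unrestricted, and we assume instead
that one side of the market roughly agrees about the other.

Fix a numbering $1,2,\ldots$ of the hospitals and a numbering $1,2,\ldots$
of the residents. Let $A$ be one of the two sides. An instance is
\emph{$\Delta$-aligned on $A$} if $a\le a'+\Delta$ whenever an agent of the
other side prefers $a\in A$ to $a'\in A$. The case $\Delta=0$ is that of a
master list. For example, an instance is $\Delta$-aligned on the residents
if each hospital ranks its applicants after shifting each of their numbers
by at most $\Delta/2$.

We define a directed multigraph $D_A$ on $A$ as follows. Whenever $a'$
immediately follows $a$ on the list of an agent $b$ of the other side,
there is an arc from $a$ to $a'$ with label $b$.

\begin{lemma}
\label{lem:strong}
Let $I$ be an HRS instance and let $A$ be either side. If no strongly
connected component of $D_A$ has more arcs than vertices, then $I$ admits a
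unitwise-coalition-stable assignment.
\end{lemma}
\begin{proof}
Let $A_1,\ldots,A_t$ be the strongly connected components in topological
order. The list of each agent of the other side consists of its entries in
$A_1$, followed by its entries in $A_2$, and so on. Let $G_i$ be the
subgraph of the acceptability graph induced by $A_i$ and its neighbors. A
neighbor with $k$ entries in $A_i$ contributes one vertex and $k$ edges to
$G_i$, and contributes $k-1$ arcs within $A_i$. Thus $G_i$ is connected and
has cycle rank at most one. We apply Lemma~\ref{lem:pseudoforest} to
$G_1,\ldots,G_t$ in turn, as described below, and let $\mu$ be the union of
the resulting assignments.

Case~1: $A$ is the set of hospitals. In step $i$, we first delete the
residents that are already assigned. These residents prefer their hospitals
to all of $A_i$, while the residents assigned after step $i$ prefer their
acceptable hospitals in $A_i$ to the hospitals they receive. So each
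hospital in $A_i$ has the same demand set under $\mu$ as in step $i$, and
$\mu$ is stable.

Case~2: $A$ is the set of residents. In step $i$, we first reduce each
capacity by the total size already assigned, and omit the hospitals that
are full. Let $T$ denote $\Res{\mu}{h}$, and suppose that a feasible set
$T'\subseteq\Dem_I(\mu,h)$ satisfies $T'\succeq_h T$ and $T'\ne T$. Let $i$
be least such that $T'\cap A_i\ne T\cap A_i$. Then $T'\cap A_i$ fits within
the reduced capacity of step $i$, as does $T\cap A_i$, so that capacity is
positive. Moreover, $T'\cap A_i$ lies in the demand set of $h$ in step $i$
and satisfies $T'\cap A_i\succeq_h T\cap A_i$. This contradicts the
stability of the assignment chosen in step $i$.
\end{proof}

\begin{theorem}
\label{thm:aligned}
Let $C\ge2$ and let $\varepsilon$ denote $1/(100C^5)$. Consider a market
with $m$ hospitals and at most $Cm$ residents, both numbered in advance, in
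which every list length is at most $C$ and $p(h)\le C/m$ for all $h$. With
probability $1-O(1/m)$, the random acceptability graph has the following
property. Every HRS instance with this acceptability graph that is
$\varepsilon m$-aligned on at least one side admits a
unitwise-coalition-stable assignment, whatever its sizes and capacities.
\end{theorem}
\begin{proof}
By a union bound, we may fix the side $A$. Let $\Delta$ denote
$\lfloor\varepsilon m\rfloor$ and let $\theta$ denote $2C^2/m$.
By~\eqref{eq:entry}, any $k$ given resident-hospital pairs are all
acceptable with probability at most $\theta^k$.

Suppose that some instance with the given acceptability graph is
$\Delta$-aligned on $A$ and has no stable assignment. By
Lemma~\ref{lem:strong}, some strongly connected component of $D_A$ has more
arcs than vertices. Choose a directed cycle in this component, and an arc
of the component that is not on the cycle but has its tail $w$ on the
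cycle. Extend this arc by a shortest path back to the cycle. List the
vertices of the cycle in order, ending at $w$, followed by the new vertices
of the extension. This gives a directed path $a_1,\ldots,a_\ell$ with two
further arcs, one from $w$ to $a_1$ and one from $a_\ell$ to a vertex of
the path. Every vertex is the tail of at most two of these $\ell+1$ arcs.

Alignment gives $a_{i+1}\ge a_i-\Delta$, so the integers $a_i+i(\Delta+1)$
are strictly increasing. Hence the number of possible sequences
$a_1,\ldots,a_\ell$ is at most
\[
\binom{Cm+\ell(\Delta+1)}{\ell}
\le\bigl(3m(C/\ell+2\varepsilon)\bigr)^{\ell}.
\]
Given the sequence, there are at most $\ell^2$ choices for the two further
arcs.

Partition the $\ell+1$ arcs into \emph{runs}, that is, maximal directed
paths whose arcs have a common label. The partition is determined by the
successor, if any, of each arc in its run, so there are at most
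$3^{\ell+1}$ partitions. If there are $z$ runs, then there are at most
$(Cm)^z$ choices of labels. The arcs of $D_A$ with a given label form a
simple path, so distinct runs with the same label have no common vertex.
Thus the runs specify $\ell+1+z$ distinct acceptable pairs. Since
$z\le\ell+1$, the probability that suitable labels exist is at most
\[
(Cm)^z\theta^{\ell+1+z}\le(4C^5/m)^{\ell+1}.
\]
This last event depends only on the acceptability graph. Therefore the
probability that an instance as above exists is at most
\[
\frac{12C^5}{m}\sum_{\ell\ge2}\ell^2
\bigl(36C^5(C/\ell+2\varepsilon)\bigr)^{\ell}.
\]
The series converges because $72C^5\varepsilon<1$, so the bound is
$O(1/m)$.
\end{proof}

\section{Concluding Remarks}

We have shown that an obstruction to coalition stability, or to
unitwise-coalition stability, needs two cycles in one component of the
acceptability graph. In a regular market in which all but
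$q\le\varepsilon m$ residents have the same size, these notions fail with
probability $O(q/m^2)$. Under the further assumptions of
Theorem~\ref{thm:lower}, this bound is tight, and pair stability and
first-coalition stability fail more often by a factor of order $m$. Hu and
Plaxton motivate unitwise-coalition stability by the way a hospital should
compare sets of residents. Our results supply a second motivation: in these
markets, it is the strongest of the five notions that is attainable with
probability tending to one when the number of couples is linear.

The constant $\varepsilon$ in Theorem~\ref{thm:upper} is very small, and we
have not tried to optimize it. Some bound of this kind is inherent in our
method, which needs the second stage to behave like a subcritical branching
process. We do not know whether a coalition-stable assignment exists with
probability tending to one for every ratio of singles to couples when
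neither side is nearly aligned. We also leave open whether the lower bounds
of Theorem~\ref{thm:lower} extend to complete preference lists.

\end{document}
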